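# Rank Collapse of Federated Iterative Imputation under Covariate Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centers that record different covariates can complete their data together: a server pools the second moments of the current imputations, each center re-imputes by linear regression, and the process repeats. We ask how many dimensions of the data survive this procedure, known as federated ICE. When the local moment matrices are invertible, we prove that it always converges. If each center observes at most $s$ features, then from almost every initialization the completed data end up in a subspace of dimension at most $2s$. The bound does not depend on the ambient dimension, the number of centers, the sample size or the distribution, and it is attained. Adding back a fraction $\alpha<1$ of the conditional covariance, as a step towards EM, only changes the leading factor $2$ to $1+(1-\alpha)^{-1/2}$. We deduce a bias for impute-then-regress that persists at every sample size. For isotropic covariates and random feature sets, we show that consistency has a sharp threshold at an observation rate of one half.

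## 1 Introduction

In a multicenter study, each institution often measures only a small part of the variables known to the consortium. Ayme and Khellaf (2026) call this *covariate mismatch*. They show that one linear model can serve all centers optimally if missing features are replaced by their best linear predictions. This imputation requires the unknown covariance. One of the substitutes they propose is a federated form of imputation by chained equations (ICE), which alternates between imputing and recomputing the pooled covariance. They offer it as a heuristic that trades communication for accuracy, and do not study its limit.

In this work, we ask how much of the federation's feature space is left at that limit. A single center spans at most $s$ dimensions, while the federation spans $d$, which may be far larger. We show that federated ICE keeps at most $2s$. This holds even if every pair of features is observed together many times, and even if the algorithm starts arbitrarily close to the true covariance.

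**Our Contributions.**

- **Global convergence.** In Section 3.1, we prove convergence from every initialization, without assuming bounded iterates or a low-rank model.
- **A sharp rank bound.** In Section 3.2, we bound the rank of the limit from almost every initialization and show that the bound is attained. The result covers a family of algorithms between ICE and EM.
- **Bias of impute-then-regress.** In Section 4.1, we turn the rank bound into a lower bound on the approximation error, for any covariance.
- **A phase transition.** In Section 4.2, we locate the critical observation rate for Bernoulli feature sets. For ICE started exactly at zero imputation, it equals $1/2$.

**Related Work.** Regression imputation goes back to Buck (1960). Beale and Little (1975) discuss its iterated form and the covariance correction that turns it into EM (Dempster et al., 1977). Treating missing values as parameters can be inconsistent (Little and Rubin, 1983), and deterministic imputation is known to shrink variances and inflate correlations (see van Buuren, 2026). Zou and Näf (2026) prove population-level convergence of chained equations that sample from the full conditional laws, assuming that complete cases occur.

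Federated ICE is also the unsmoothed version of the log-determinant reweighted least squares algorithm of Mohan and Fazel (2012). Krämer (2021) studies that algorithm globally and exhibits a divergent sequence. Kümmerle and Mayrink Verdun (2021) prove local quadratic convergence of a variant to a planted low-rank matrix. We know of no earlier bound on the limiting rank in terms of the size of the observation patterns alone.

Three of our tools are borrowed. The last step of the convergence proof is the Łojasiewicz argument of Absil et al. (2005). Avoidance of unstable fixed points follows Lee et al. (2019), with an extra step because our map has a singular Jacobian when $\alpha=0$. Proving instability by taking the trace of a second variation is an idea from geometry (Lawson and Simons, 1973).

**Notations.** The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the positive semidefinite order. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. "Almost every" refers to Lebesgue measure.

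## 2 Background

We use the setting of Ayme and Khellaf (2026). Sample $i\in[n]$ belongs to center $H_i\in[K]$. Center $k$ holds $n_k$ samples and observes a nonempty feature set $\mathrm{obs}(k)$ of size $s_k$. These sets cover $[d]$. Define
$$
s=\max_k s_k,\qquad w_k=\frac{n_k}{n},\qquad S_k=\frac1n\sum_{i:H_i=k}X_{i,\mathrm{obs}(k)}X_{i,\mathrm{obs}(k)}^\top .
$$
Let $E_k\in\mathbb R^{d\times s_k}$ have columns $(e_j)_{j\in\mathrm{obs}(k)}$, and write $\Gamma^{(k)}=E_k^\top\Gamma E_k$.

**Assumption 1** (Local invertibility). $S_k\succ0$ for every $k$.

This holds almost surely if the covariates have a density at each center and $n_k\ge s_k$. Section 3 needs no other assumption on the data.

**Federated ICE.** At round $t$, the server broadcasts a matrix $\Gamma_t$. Center $k$ completes each observed vector $x$ into $A_k(\Gamma_t)x\in\mathbb R^d$, where
$$
A_k(\Gamma)=\Gamma E_k(\Gamma^{(k)})^{-1}.
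$$
The pooled second moment of the completed data is $\Gamma_{t+1}$. This is the case $\alpha=0$ of the recursion $\Gamma_{t+1}=F(\Gamma_t)$, where
$$
F(\Gamma)=\sum_{k=1}^K\Big[A_kS_kA_k^\top+\alpha w_k\big(\Gamma-A_k\Gamma^{(k)}A_k^\top\big)\Big],\qquad A_k=A_k(\Gamma).\tag{1}
$$
The second term adds back a fraction $\alpha$ of the conditional covariance of the missing features. Thus $\alpha=1$ is EM for a centered Gaussian, and intermediate values give a tempered E-step (Ueda and Nakano, 1998). Throughout, $\alpha\in[0,1)$ and
$$
\kappa_\alpha=1+\frac1{\sqrt{1-\alpha}}.
$$

Let $\mathcal D=\{\Gamma\succeq0:\Gamma^{(k)}\succ0\text{ for all }k\}$. Since $E_k^\top A_k=I$, we have $F(\Gamma)^{(k)}\succeq S_k$. Under Assumption 1, $F$ therefore maps $\mathcal D$ into itself, and every initial imputation gives a matrix $\Gamma_0\in\mathcal D$. Zero imputation gives $\Gamma_0=\sum_kE_kS_kE_k^\top$.

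## 3 The Limit of Federated ICE

### 3.1 Convergence

**Theorem 3.1** (Convergence). *Under Assumption 1, for every $\Gamma_0\in\mathcal D$, the sequence $\Gamma_t$ converges to a fixed point $\Gamma_\infty\in\mathcal D$ of $F$, of rank at least $s$. If $\alpha=0$, the eigenvalues of $\Gamma_t$ that tend to zero are $O(e^{-a2^t})$ for some $a>0$.*

This theorem (proved in Appendix A) implies that the completed data converge too, and that their limits lie in the range of $\Gamma_\infty$. The main difficulty is boundedness. The natural objective contains $\log\det\Gamma_t$, so it gives no control on the large eigenvalues once a small one collapses.

### 3.2 Rank of the Limit

**Theorem 3.2** (Rank collapse). *Under Assumption 1, for almost every $\Gamma_0\succ0$, the rank $r$ of $\Gamma_\infty$ satisfies*
$$
(1-\alpha)(r-s)\Big(r-s-1+\frac2r\Big)\le s\Big(s+1-\frac2r\Big).\tag{2}
$$
*In particular $r<\kappa_\alpha(s+\frac12)$. For federated ICE ($\alpha=0$),*
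$$
s\le r\le 2s,
$$
*and this also holds for almost every choice of the initial imputed values.*

Theorem 3.2 (proved in Appendix B) rests on a trace identity. Take $\alpha=0$ and $s_k=s$ for all $k$. At a fixed point of rank $r$, the perturbations that preserve the range form a space of dimension $r(r+1)/2$. On this space, the Jacobian of $F$ has trace exactly $r(r-s)$, whatever the data. When $r>2s$, this forces an eigenvalue above one.

**Remark 3.3.** The theorem applies almost surely when $\Gamma_0\succ0$ has a density given the data. This covers zero imputation with an arbitrarily small perturbation of the first broadcast. If $\alpha=0$ and $X$ has a density at each center, Fubini's theorem shows that it also covers ICE started from the *true* missing values.

**Proposition 3.4** (Sharpness). *Let $r>s\ge1$ satisfy (2) strictly. There are feature sets, all of size $s$, and a nonempty open set of $\big((w_k,S_k)_k,\Gamma_0\big)$ with $\Gamma_0\succ0$, on which $\Gamma_\infty$ has rank exactly $r$. For $\alpha=0$, this includes $r=2s$ for every $s\ge2$.*

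### 3.3 Small Centers

Assumption 1 fails for entrywise missingness, where each sample acts as its own center. Degeneracy persists in that setting.

**Proposition 3.5.** *Let $\alpha=0$ and $d>2s$, with no assumption on the data. For almost every $\Gamma_0\succ0$, either some $\Gamma_t$ is singular or $\lambda_d(\Gamma_t)\to0$.*

Both propositions are proved in Appendix B.

## 4 Consequences for Impute-then-Regress

**Assumption 2** (Homogeneity/MCAR). The triples $(H_i,X_i,Y_i)$ are i.i.d. copies of $(H,X,Y)$ with finite second moments. The index $H$ is independent of $(X,Y)$, $\rho_k=\mathbb P(H=k)>0$, and $\Sigma=\mathbb E[XX^\top]\succ0$.

Let $\theta_\star=\Sigma^{-1}\mathbb E[XY]$. Let $\mathcal F_{\rm lin}$ be the class of predictors with a separate linear model for each center, and let $R_\star(\mathcal F_{\rm lin})$ be its optimal quadratic risk. The optimal linear imputation $A_k(\Sigma)$ produces data with second moment
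$$
\Sigma^{\rm opt}=\sum_k\rho_kA_k(\Sigma)\,\Sigma^{(k)}A_k(\Sigma)^\top\succ0 .
$$
The attainable signal is $\mathbb E[Y^2]-R_\star(\mathcal F_{\rm lin})=\theta_\star^\top\Sigma^{\rm opt}\theta_\star$.

### 4.1 Approximation Error

We complete test points with the limiting maps $A_k(\Gamma_\infty)$. The bias of the best linear model on these completed features is
$$
b(\theta_\star)=\inf_{\theta\in\mathbb R^d}\mathbb E\Big[\big(Y-\theta^\top A_H(\Gamma_\infty)X_{\mathrm{obs}(H)}\big)^2\Big]-R_\star(\mathcal F_{\rm lin}),
$$
where the expectation is over the test point only. The imputation uses no labels, so we can vary $\theta_\star$ with $\Gamma_\infty$ fixed. Let $\bar b$ be the average of $b$ over the unit sphere.

**Proposition 4.1** (Bias at convergence). *Under Assumptions 1 and 2, let $r=\operatorname{rank}\Gamma_\infty$. Then $b$ is a quadratic form whose kernel has dimension at most $r$, and*
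$$
\bar b\ge\frac1d\sum_{j>r}\lambda_j(\Sigma^{\rm opt}).
$$

Combine this proposition (proved in Appendix C) with Theorem 3.2. If $d>2s$, converged ICE is biased for almost every regression vector. On average, it loses at least the part of the spectrum of $\Sigma^{\rm opt}$ beyond index $2s$, however large $n$ is. Local learning has no such approximation error.

**Remark 4.2.** At a finite round, unpenalized least squares in exact arithmetic can still use the vanishing directions. With any fixed Ridge penalty, the fitted linear predictor converges as $t\to\infty$ to one whose excess risk is at least $b(\theta_\star)$.

### 4.2 Typical-Case Analysis

We now use the Bernoulli model of Ayme and Khellaf (2026), in which the events $\{j\in\mathrm{obs}(k)\}$ are independent with probability $\tau\in(0,1)$. We take $\rho_k=1/K$ and $\Sigma=I_d$. Zero imputation is then already optimal, so any bias is created by the iteration.

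**Theorem 4.3** (Phase transition). *Grant Assumption 2 in this model. Fix $\alpha$ and $\tau$, and let $d,K\to\infty$ with $\log K=o(d)$ and $\log d=o(K)$. With probability tending to one, the feature sets have the following properties. Limits in $n$ are taken with the feature sets fixed.*

1. *If $\tau>1/\kappa_\alpha$, there is $\delta>0$ such that, almost surely, $\bar b\to0$ as $n\to\infty$, uniformly over starts within distance $\delta$ of zero imputation. For large $n$, these starts give a limit of full rank.*
2. *If $\tau<1/\kappa_\alpha$, then for every sample satisfying Assumption 1 and almost every $\Gamma_0\succ0$,*
$$
\operatorname{rank}\Gamma_\infty\le(\kappa_\alpha\tau+o(1))\,d,\qquad \bar b\ge\tau(1-\kappa_\alpha\tau)-o(1).
$$
3. *If $\alpha=0$, $\tau<1/2$ and $X$ has a density, then ICE started exactly at zero imputation satisfies $\liminf_{n\to\infty}\bar b>0$ almost surely.*

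The proof is in Appendix C. Part 1 shows that the factor $\kappa_\alpha$ is optimal even when all pairs of features are co-observed. In Part 2, the average attainable signal is $\tau+o(1)$. For example, if centers record 10% of the features, converged ICE asymptotically loses at least 80% of the signal that zero imputation retains.

**Takeaway.** When every center observes fewer than half of the features, running federated ICE to convergence discards dimensions, and more data do not help. A partial correction only moves the threshold, to $1/3$ for $\alpha=3/4$ and to $1/11$ for $\alpha=0.99$. The full correction $\alpha=1$ makes $\Sigma$ a population fixed point. It costs no extra communication, since the server can compute it from $\Gamma_t$.

## 5 Discussion

Federated ICE contains no explicit rank constraint, yet the size of the local feature sets imposes one on its output. This may be harmless when the signal is carried by a few latent factors. It is costly when centers measure complementary information.

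Some genericity is needed in Theorem 3.2: if all the $S_k$ are diagonal, zero imputation is a full-rank fixed point of ICE. For the exact zero start, we prove inconsistency (Theorem 4.3, Part 3) but not the bound $2s$. We expect that bound to hold for generic data when all pairs are co-observed.

Our results concern the simultaneous update (1), and do not cover column-by-column or penalized implementations. The critical case $\tau=1/\kappa_\alpha$ and the typical position of the rank within $[s,2s]$ also remain open.

# Supplementary Materials

## A Proofs of Section 3.1

Let $\Gamma=\Phi\Phi^\top\in\mathcal D$, where $\Phi\in\mathbb R^{d\times r}$ has full column rank. Set $J_k=E_k^\top\Phi$ and $J_k^+=J_k^\top(J_kJ_k^\top)^{-1}$, and define
$$
Q_k=I_r-J_k^+J_k,\qquad C_k=J_k^+S_k(J_k^+)^\top,\qquad B=\sum_k(C_k+\alpha w_kQ_k).
$$
Then $Q_k$ is an orthogonal projector of rank $r-s_k$, and $Q_kC_k=0$. Since $A_k(\Gamma)=\Phi J_k^+$,
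$$
F(\Phi\Phi^\top)=\Phi B\Phi^\top.\tag{3}
$$
Under Assumption 1, $v^\top Bv=0$ forces $J_kv=0$ for all $k$, hence $\Phi v=0$ and $v=0$. So $B\succ0$, and $F$ preserves the range of $\Gamma$.

For matrices in $\mathcal D$ of rank at least $r$, define
$$
f_r(\Gamma)=(1-\alpha)\sum_{j\le r}\log\lambda_j(\Gamma)+\sum_k\Big[\operatorname{Tr}\big(S_k(\Gamma^{(k)})^{-1}\big)+\alpha w_k\log\det\Gamma^{(k)}\Big].
$$

**Lemma A.1** (Descent). *For all $S_k\succeq0$ and $M\succ0$,*
$$
f_r(\Phi M\Phi^\top)-f_r(\Phi\Phi^\top)\le\log\det M+\operatorname{Tr}(M^{-1}B)-\operatorname{Tr}B.
$$
*In particular, if $B\succ0$, one step of $F$ from $\Phi\Phi^\top$ lowers $f_r$ by at least $\operatorname{Tr}B-r-\log\det B\ge0$.*

*Proof.* The first term of $f_r$ changes by $(1-\alpha)\log\det M$.

For the trace terms, use $x^\top(J_kMJ_k^\top)^{-1}x=\min\{z^\top M^{-1}z:J_kz=x\}$. This gives $(J_kMJ_k^\top)^{-1}\preceq(J_k^+)^\top M^{-1}J_k^+$, with equality at $M=I$. The $k$-th trace term thus changes by at most $\operatorname{Tr}(M^{-1}C_k)-\operatorname{Tr}C_k$.

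For the determinants, let the columns of $N_k$ be an orthonormal basis of $\ker J_k$. Jacobi's complementary minor identity and $\log x\le x-1$ give
$$
\log\frac{\det(J_kMJ_k^\top)}{\det(J_kJ_k^\top)}=\log\det M+\log\det(N_k^\top M^{-1}N_k)\le\log\det M+\operatorname{Tr}(M^{-1}Q_k)-\operatorname{Tr}Q_k.
$$
Sum these bounds, using $\sum_kw_k=1$. For the last claim, take $M=B$. ∎

**Proof of Theorem 3.1.** Constants may depend on the data and on $\Gamma_0$, but not on $t$.

**Step 1: each eigenvalue stays away from zero or collapses.** Choose $c>0$ with $S_k\succeq cI$ for all $k$. For $t\ge1$, we have $\Gamma_t^{(k)}\succeq S_k\succeq cI$. Rewrite (1) as
$$
F(\Gamma)=\alpha\Gamma+\Gamma G(\Gamma)\Gamma,\qquad G(\Gamma)=\sum_kE_k\Big[(\Gamma^{(k)})^{-1}S_k(\Gamma^{(k)})^{-1}-\alpha w_k(\Gamma^{(k)})^{-1}\Big]E_k^\top.
$$
For $t\ge1$, we have $\|G(\Gamma_t)\|\le L:=K/c$. Hence $\Gamma_{t+1}\preceq\alpha\Gamma_t+L\Gamma_t^2$, and
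$$
\lambda_j(\Gamma_{t+1})\le\alpha\lambda_j(\Gamma_t)+L\lambda_j(\Gamma_t)^2.\tag{4}
$$
Let $\eta=(1-\alpha)/L\le c$. Let $r$ be the number of indices $j$ such that $\lambda_j(\Gamma_t)\ge\eta$ for all $t\ge1$. Interlacing gives $r\ge s$.

Put $\varepsilon_t=\lambda_{r+1}(\Gamma_t)$, with $\varepsilon_t=0$ if $r=d$. At some time $t\ge1$ we have $\varepsilon_t<\eta$, so (4) gives $\varepsilon_t=O(q^t)$ for some $q\in(0,1)$. If $\alpha=0$, then $L\varepsilon_{t+1}\le(L\varepsilon_t)^2$, which gives the doubly exponential rate.

**Step 2: the iterates are bounded.** We use the following comparison. Let $\Gamma'$ be an iterate with index at least one, and let $\Gamma''\succeq0$. For small $\delta$,
$$
\sup_{\|x\|=1}\Big|\|\Gamma'^{1/2}x\|-\|\Gamma''^{1/2}x\|\Big|\le\delta\quad\Longrightarrow\quad f_r(\Gamma'')=f_r(\Gamma')+O(\delta).\tag{5}
$$
Indeed, by the Courant–Fischer theorem and the lower bound $\eta$, the top $r$ eigenvalues agree up to a factor $1+O(\delta)$. By the lower bound $c$, so do the observed blocks, in the semidefinite order. No upper bound on $\Gamma'$ is used.

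Fix a large $t$, and write $\Gamma=\Gamma_t$ and $\varepsilon=\varepsilon_t$. Split the spectral decomposition as $\Gamma=\Phi\Phi^\top+\Phi'\Phi'^\top$, where $\bar\Gamma=\Phi\Phi^\top$ carries the top $r$ eigenvalues and $\|\Phi'\|^2=\varepsilon$. Then $\bar\Gamma\in\mathcal D$. With $\tilde\Phi=[\Phi\ \ \Phi']$,
$$
\Gamma_{t+1}=\tilde\Phi\tilde B\tilde\Phi^\top,\qquad\tilde B=\alpha I+\tilde\Phi^\top G(\Gamma)\tilde\Phi.
$$
The matrix $\tilde B$ is given by the formula for $B$ with $\tilde\Phi$ in place of $\Phi$. Since $S_k\preceq\Gamma^{(k)}$, it satisfies $0\preceq\tilde B\preceq(K+1)I$. Let $M$ be its top-left $r\times r$ block. Replacing $\Phi'^\top x$ by zero changes both $\|\tilde\Phi^\top x\|$ and $\|\tilde B^{1/2}\tilde\Phi^\top x\|$ by $O(\sqrt\varepsilon)\|x\|$. By (5),
$$
f_r(\Gamma_t)=f_r(\Phi\Phi^\top)+O(\sqrt\varepsilon),\qquad f_r(\Gamma_{t+1})=f_r(\Phi M\Phi^\top)+O(\sqrt\varepsilon).\tag{6}
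$$

With $J_k=E_k^\top\Phi$, we have
$$
M=\sum_k\Big[J_k^\top(\Gamma^{(k)})^{-1}S_k(\Gamma^{(k)})^{-1}J_k+\alpha w_k\big(I-J_k^\top(\Gamma^{(k)})^{-1}J_k\big)\Big].
$$
The matrix $B$ attached to $\Phi$ is the same expression with $\bar\Gamma^{(k)}$ in place of $\Gamma^{(k)}$. The difference $D_k=\Gamma^{(k)}-\bar\Gamma^{(k)}$ satisfies $0\preceq D_k\preceq\varepsilon I$, and
$$
S_k^{1/2}(\bar\Gamma^{(k)})^{-1}=\Big(I+S_k^{1/2}(\bar\Gamma^{(k)})^{-1}D_kS_k^{-1/2}\Big)S_k^{1/2}(\Gamma^{(k)})^{-1}.
$$
The factor in parentheses is $I+O(\varepsilon)$. So the first summands of $M$ and $B$ agree up to a factor $1+O(\varepsilon)$ in the semidefinite order.

Next, $\bar\Gamma^{(k)}\preceq\Gamma^{(k)}\preceq(1+O(\varepsilon))\bar\Gamma^{(k)}$, and $J_k^\top(\bar\Gamma^{(k)})^{-1}J_k$ is a projector. So the second summand of $M$ exceeds that of $B$ by a positive semidefinite matrix of norm $O(\varepsilon)$. Altogether,
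$$
0\prec B\preceq(1+O(\varepsilon))M,\qquad\operatorname{Tr}M\le\operatorname{Tr}B+O(\varepsilon).
$$
Lemma A.1 and (6) now give
$$
f_r(\Gamma_{t+1})-f_r(\Gamma_t)\le\log\det M+r-\operatorname{Tr}M+O(\sqrt{\varepsilon_t})\le O(\sqrt{\varepsilon_t}).
$$
These errors are summable, so $f_r(\Gamma_t)$ is bounded above. Every term of $f_r(\Gamma_t)$ is bounded below, so $\lambda_1(\Gamma_t)$ is bounded.

**Step 3: the leading eigenspace converges.** Let $\Pi_t$ be the orthogonal projector onto the range of $\bar\Gamma_t$. By Step 2,
$$
(I-\Pi_t)\Gamma_{t+1}=(I-\Pi_t)\Gamma_t\big(\alpha I+G(\Gamma_t)\Gamma_t\big)=O(\varepsilon_t).
$$
Multiply on the right by the pseudoinverse of $\bar\Gamma_{t+1}$, whose norm is at most $1/\eta$. As the projectors have equal rank,
$$
\|\Pi_{t+1}-\Pi_t\|=\|(I-\Pi_t)\Pi_{t+1}\|=O(q^t).
$$
Hence $\Pi_t=UU^\top+O(q^t)$ for some $U$ with $U^\top U=I_r$. Setting $M_t=U^\top\Gamma_tU$, we get $\Gamma_t=UM_tU^\top+O(q^t)$. It follows that each $E_k^\top U$ has full row rank, and that $M_t$ eventually stays in a compact set of positive definite matrices.

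**Step 4: convergence within this space.** The function $g(M)=f_r(UMU^\top)$ is analytic on $\{M\succ0\}$, with gradient $(1-\alpha)M^{-1}-U^\top G(UMU^\top)U$. Therefore
$$
U^\top F(UMU^\top)U=M-M\nabla g(M)M.
$$
For $\Phi=UM^{1/2}$, this reads $B=I-M^{1/2}\nabla g(M)M^{1/2}$. On bounded sets of matrices $B\succ0$, the decrease in Lemma A.1 is at least a constant times $\|B-I\|_F^2$. Since $F$ and $g$ are locally Lipschitz, there are $a,C>0$ such that, for large $t$,
$$
g(M_{t+1})\le g(M_t)-a\|\nabla g(M_t)\|_F^2+Cq^t,\qquad\|M_{t+1}-M_t\|_F\le C\|\nabla g(M_t)\|_F+Cq^t.
$$
To absorb the errors, set $h(M,y)=g(M)+y^2$ and $z_t=(M_t,\beta q^{t/2})$, where $\beta^2(1-q)=2C$. For some $a'>0$,
$$
h(z_t)-h(z_{t+1})\ge a\|\nabla g(M_t)\|_F^2+Cq^t\ge a'\|\nabla h(z_t)\|\,\|z_{t+1}-z_t\|.
$$
Let $z_*$ be a cluster point, so that $h_t:=h(z_t)-h(z_*)$ decreases to zero. Łojasiewicz's inequality for analytic functions gives $\vartheta\in(0,1)$ such that $|h-h(z_*)|^{1-\vartheta}\le C'\|\nabla h\|$ near $z_*$. For $z_t$ in that neighborhood, concavity of $x\mapsto x^\vartheta$ yields
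$$
\|z_{t+1}-z_t\|\le C''(h_t^\vartheta-h_{t+1}^\vartheta).
$$
Start at a time when $z_t$ is close to $z_*$ and $h_t$ is small. By telescoping, the sequence stays in the neighborhood and has finite length. So $M_t$ converges, and $\Gamma_t$ converges to a matrix of rank $r$ in $\mathcal D$. This limit is a fixed point by continuity. ∎

## B Proofs of Sections 3.2 and 3.3

Call a fixed point *unstable* if the Jacobian there has an eigenvalue of modulus greater than one. We regard $F$ as a rational map on the symmetric matrices whose observed blocks are invertible.

**Lemma B.1** (Trace bound). *Let $S_k\succeq0$. A fixed point $\Gamma\in\mathcal D$ whose rank $r$ violates (2) is unstable.*

*Proof.* Write $\Gamma=\Phi\Phi^\top$. By (3), $B=I_r$. The map $F$ preserves the form $\Phi M\Phi^\top$. At $M=I$, in a symmetric direction $\Delta$:

- the derivative of $MJ_k^\top(J_kMJ_k^\top)^{-1}$ is $Q_k\Delta J_k^+$;
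- the derivative of $M-MJ_k^\top(J_kMJ_k^\top)^{-1}J_kM$ is $Q_k\Delta Q_k$.

Hence $DF(\Gamma)[\Phi\Delta\Phi^\top]=\Phi\,\mathcal L(\Delta)\,\Phi^\top$, where
$$
\mathcal L(\Delta)=\sum_k\big(Q_k\Delta C_k+C_k\Delta Q_k+\alpha w_kQ_k\Delta Q_k\big).\tag{7}
$$
This operator is self-adjoint and positive semidefinite for the Frobenius inner product. Let $\ell$ be the trace of its compression to the traceless symmetric matrices. If $\Gamma$ is not unstable, all eigenvalues of $\mathcal L$ are at most one, so
$$
\ell\le\frac{r(r+1)}2-1.\tag{8}
$$

For symmetric $P$ and $C$, the operator $\Delta\mapsto P\Delta C+C\Delta P$ on symmetric matrices has trace $\operatorname{Tr}P\operatorname{Tr}C+\operatorname{Tr}(PC)$. Put $m_k=r-s_k$ and $m=r-s$, so that $m_k\ge m\ge0$. Since $Q_kC_k=0$,
$$
\ell=\operatorname{Tr}\mathcal L-\frac{\langle I,\mathcal L(I)\rangle}r=\sum_km_k\operatorname{Tr}C_k+\alpha\sum_kw_k\Big(\frac{m_k(m_k+1)}2-\frac{m_k}r\Big).
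$$
Taking traces in $B=I$ gives $\sum_k\operatorname{Tr}C_k=r-\alpha\sum_kw_km_k$. Thus
$$
\ell\ge mr+\alpha\sum_kw_k\psi(m_k),\qquad\psi(x)=\frac{x(x+1)}2-\frac xr-mx.
$$
For $x\ge m$, we have $\psi(x+1)-\psi(x)=x+1-m-1/r\ge0$. So $\psi(m_k)\ge\psi(m)$, and
$$
\ell\ge mr-\frac\alpha2\,m\Big(m-1+\frac2r\Big),\tag{9}
$$
with equality if all $s_k$ equal $s$. Finally,
$$
r(r+1)-2-2mr=s\Big(s+1-\frac2r\Big)-m\Big(m-1+\frac2r\Big).
$$
By this identity, (8) and (9) imply (2). ∎

**Lemma B.2** (Avoidance). *Let $F$ be a rational map from $\mathbb R^N$ to itself, defined where its denominator is nonzero. The points whose orbit is defined and converges to an unstable fixed point form a null set.*

*Proof.* **Step 1: locally trapped orbits.** Let $x_*$ be an unstable fixed point, and let $A=DF(x_*)$. Split $\mathbb R^N=V_u\oplus V_c$ into the invariant subspaces for the eigenvalues of modulus $>1$ and $\le1$. Choose norms and constants $a_1>a_2>1$ such that $\|Au\|\ge a_1\|u\|$ on $V_u$ and $\|Av\|\le a_2\|v\|$ on $V_c$. Equip $\mathbb R^N$ with their maximum. Take an open ball $\mathcal B$ around $x_*$ on which $F-A$ is $\xi$-Lipschitz, with $a_1-\xi>a_2+\xi$.

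Suppose two points of $\mathcal B$ differ by $(u,v)$, with $\|u\|\ge\|v\|$. Their images then differ by $(u',v')$, with
$$
\|u'\|\ge(a_1-\xi)\|u\|\ge(a_2+\xi)\|u\|\ge\|v'\|.
$$
Iterating, two distinct points whose difference lies in $V_u$ cannot both have orbits that stay in $\mathcal B$. Let $\mathcal N$ be the Borel set of points whose orbit stays in $\mathcal B$. It meets each translate of $V_u$ at most once, so it is null by Fubini's theorem.

**Step 2: preimages.** We may assume that every iterate $F^T$ is defined somewhere, since otherwise there is nothing to prove. Let $p_T$ be the maximal rank of $DF^T$. By rationality, it is attained almost everywhere. It is nonincreasing in $T$, so it equals a constant $p$ for $T\ge T_0$.

Suppose that $\mathcal E=F^{-T}(\mathcal N)$ has positive measure for some $T\ge T_0$. Choose $x\in\mathcal E$ such that $DF^{2T}(x)$ has rank $p$ and $\mathcal E$ has positive measure in every neighborhood of $x$. Let $y=F^T(x)\in\mathcal N$. By the chain rule, $DF^T(y)$ has the maximal rank $p$. By the constant rank theorem, $F^T$ is a submersion from a neighborhood $W$ of $y$ onto a $p$-dimensional manifold $\mathcal M$. We take $W$ small enough that $F^t(W)\subset\mathcal B$ for $0\le t\le T$.

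Near $x$, the map $F^{2T}$ is also a submersion into $\mathcal M$, and it sends $\mathcal E$ into $\mathcal N$. Submersions are locally coordinate projections. So $\mathcal N\cap\mathcal M$ has positive $p$-dimensional measure (counting measure if $p=0$), and in turn $W\cap F^{-T}(\mathcal N)$ has positive measure. By the choice of $W$, this last set is contained in $\mathcal N$, which contradicts Step 1.

**Step 3: covering.** Countably many balls $\mathcal B$ cover all the unstable fixed points. An orbit converging to one of these points lies in one of the corresponding sets $\mathcal N$ at all large times. Its start therefore belongs to a countable union of null sets. ∎

**Proof of Theorem 3.2.** Theorem 3.1 and Lemmas B.1 and B.2 give (2). With $m=r-s$, it follows that $(1-\alpha)m(m-1)<s(s+1)$, and hence $(1-\alpha)(m-\frac12)^2<(s+\frac12)^2$. This gives $r<\kappa_\alpha(s+\frac12)$, which is $r\le2s$ when $\alpha=0$.

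For the last claim, let $\alpha=0$. Let $\Psi(Z)=Z^\top Z/n$ on the affine space of completed data matrices. Let $\Lambda(\Gamma)$ be the completion with rows $A_{H_i}(\Gamma)X_{i,\mathrm{obs}(H_i)}$. Then $F=\Psi\circ\Lambda$, and the completed data evolve by the rational map $\Lambda\circ\Psi$. At corresponding fixed points, the Jacobians $D\Psi\,D\Lambda$ and $D\Lambda\,D\Psi$ have the same nonzero eigenvalues. Apply Lemma B.2 to $\Lambda\circ\Psi$. ∎

**Proof of Proposition 3.4.**

**Step 1: a fixed point.** Let $P$ be a uniformly random orthogonal projector of rank $s$ in $\mathbb R^r$. By Carathéodory's theorem, there are finitely many such projectors $P_k$, and positive weights summing to one, with $\sum_kw_kP_k\otimes P_k=\mathbb E[P\otimes P]$. A partial trace gives $\sum_kw_kP_k=(s/r)I$.

Take $d=Ks$ and disjoint feature sets of size $s$. Choose $J_k\in\mathbb R^{s\times r}$ with orthonormal rows and $J_k^\top J_k=P_k$, and stack these blocks to form $\Phi$. Set $S_k=\beta w_kI_s$, where $\beta=(r-\alpha(r-s))/s$. Then $C_k=\beta w_kP_k$ and $B=I$, so $\Phi\Phi^\top$ is a fixed point of rank $r$.

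The operator (7) is a weighted average of a quadratic function of $P_k$. It therefore equals the average over $P$, and commutes with orthogonal conjugations. The traceless symmetric matrices form an irreducible representation of the orthogonal group, so the self-adjoint operator $\mathcal L$ acts on them as a nonnegative scalar. Equality in (9) and strictness in (2) show that this scalar is less than one. Also $\mathcal L(I)=\alpha(1-s/r)I$. Hence $\|\mathcal L\|<1$.

**Step 2: nearby orbits stay close.** Complete $\Phi$ to an invertible matrix $\hat\Phi$. Near $\Phi\Phi^\top$, use the coordinates
$$
\Gamma=\hat\Phi\begin{pmatrix}M&MV^\top\\VM&VMV^\top+N\end{pmatrix}\hat\Phi^\top,
$$
in which the fixed point is $(M,V,N)=(I,0,0)$. For $\Gamma\succeq0$, the norm $\|N\|$ is comparable to $\lambda_{r+1}(\Gamma)$. Perturb $(w_k,S_k)_k$ by at most $\zeta$. When $N=0$, the map $F$ preserves the range, and hence $V$. So in a fixed small neighborhood, for some $q<1$,
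$$
\|V_{t+1}-V_t\|\le C\|N_t\|,\qquad\|M_{t+1}-I\|_F\le q\|M_t-I\|_F+C(\|V_t\|+\|N_t\|+\zeta).
$$
After increasing $q$ if needed, (4) gives $\|N_t\|\le Cq^{t-1}\|N_1\|$ while the orbit remains there. By induction, if $\zeta$ is small and $\Gamma_0$ is close enough to $\Phi\Phi^\top$, the orbit never leaves the neighborhood, and $N_t\to0$. Its limit has rank $r$.

For $\alpha=0$ and $r=2s$, strictness in (2) is equivalent to $s>1$. ∎

**Proof of Proposition 3.5.** Suppose that all $\Gamma_t$ are positive definite and that $\lambda_d(\Gamma_t)\not\to0$. By Lemma A.1, $f_d(\Gamma_t)$ is nonincreasing, so $\log\det\Gamma_t\le f_d(\Gamma_0)$. A subsequence with $\lambda_d$ bounded below is therefore bounded, and it has a cluster point $\Gamma_*\succ0$.

Step 4 of the proof of Theorem 3.1 now applies with $U=I$ and no error terms. It uses only monotonicity and estimates near the cluster point. Hence $\Gamma_t\to\Gamma_*$, which is a fixed point of rank $d>2s$. By Lemmas B.1 and B.2, such starts form a null set. ∎

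## C Proofs of Section 4

**Proof of Proposition 4.1.** Identify $\mathcal F_{\rm lin}$ with the tuples $(\theta^{(k)})_k$, with squared norm $\sum_k\rho_k\theta^{(k)\top}\Sigma^{(k)}\theta^{(k)}$. The normal equations show that the optimal tuple is $\mathcal T\theta_\star$, where $\mathcal T\theta=(A_k(\Sigma)^\top\theta)_k$. The excess risk of any tuple is its squared distance to $\mathcal T\theta_\star$. Moreover, $\mathcal T^*\mathcal T=\Sigma^{\rm opt}$.

The predictors available after imputation are $(A_k(\Gamma_\infty)^\top\theta)_k$. They depend on $\theta$ only through $\Gamma_\infty\theta$, so they form a subspace of dimension at most $r$. With $\mathcal P$ the orthogonal projector onto this subspace,
$$
b(\theta_\star)=\theta_\star^\top\big(\Sigma^{\rm opt}-\mathcal T^*\mathcal P\mathcal T\big)\theta_\star.
$$
This matrix is positive semidefinite, and the subtracted term has rank at most $r$. By Weyl's inequality, its $j$-th eigenvalue is at least $\lambda_{j+r}(\Sigma^{\rm opt})>0$ for $j\le d-r$. Both claims follow, since $\bar b$ is its trace divided by $d$. ∎

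**Proof of Theorem 4.3.** Let $\pi_{jl}=\sum_k\rho_k\mathbf 1\{j,l\in\mathrm{obs}(k)\}$ and $\pi_j=\pi_{jj}$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$
s_k/d=\tau+o(1),\qquad\pi_j=\tau+o(1),\qquad\pi_{jl}=\tau^2+o(1),
$$
uniformly in $k$ and $j\ne l$. Fix such feature sets.

**Step 1: Part 2.** Here $\Sigma^{\rm opt}=\operatorname{diag}(\pi_j)$. The claim follows from Theorem 3.2 and Proposition 4.1.

**Step 2: the population map.** Almost surely, $w_k\to\rho_k$ and $S_k\to\rho_kI$ as $n\to\infty$. So $F$ converges to a map $F_*$, in $C^1$ on compact sets of positive definite matrices. On diagonal matrices, $F_*$ acts by $x_j\mapsto\pi_j+\alpha(1-\pi_j)x_j$. Diagonal orbits therefore converge to
$$
\Gamma_*=\operatorname{diag}(\gamma_j),\qquad\gamma_j=\frac{\pi_j}{1-\alpha(1-\pi_j)}.
$$
Apply (7) with $\Phi=\Gamma_*^{1/2}$. The Jacobian $DF_*(\Gamma_*)$ multiplies entry $(j,l)$ by
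$$
\mu_{jl}=\frac{\pi_j-\pi_{jl}}{\gamma_j}+\frac{\pi_l-\pi_{jl}}{\gamma_l}+\alpha(1-\pi_j-\pi_l+\pi_{jl})\ge0.
$$
Thus $\mu_{jj}=\alpha(1-\pi_j)<1$ and, uniformly in $j\ne l$,
$$
\mu_{jl}=1-\tau^2+(1-\alpha)(1-\tau)^2+o(1).
$$
The off-diagonal multipliers are all below one if $\tau>1/\kappa_\alpha$, and all above one if $\tau<1/\kappa_\alpha$.

**Step 3: Part 1.** The map $F_*$ is a strict contraction of a small closed Frobenius ball around $\Gamma_*$. For large $n$, $F$ is also a contraction of this ball into itself, and its fixed point tends to $\Gamma_*$.

The zero-imputed matrix tends to $\operatorname{diag}(\pi_j)$, whose $F_*$-orbit enters the interior of the ball in finitely many steps. By continuity, for some $\delta>0$ and all large $n$, so does the $F$-orbit of every start within $\delta$ of zero imputation. Hence $\Gamma_\infty\to\Gamma_*\succ0$ and $A_k(\Gamma_\infty)\to E_k=A_k(\Sigma)$. Taking $\theta=\theta_\star$ in the definition of $b$ gives $\bar b\to0$.

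**Step 4: the exact zero start leaves $\Gamma_*$ for good.** Let $\alpha=0$ and $\tau<1/2$. The expanding subspace of $DF_*(\Gamma_*)$ consists of the matrices with zero diagonal. Choose a small ball $\mathcal B$ around $\Gamma_*$ whose closure lies in the positive definite cone and contains no other fixed point of $F_*$. This is possible because no multiplier equals one. Shrink it so that, for large $n$, the expansion argument in Step 1 of Lemma B.2 applies to $F$ on $\mathcal B$, with $A=DF_*(\Gamma_*)$.

Let $\Gamma_0$ be the zero-imputed matrix, and let $\Gamma_{-1}$ be its diagonal part. Both tend to $\Gamma_*$. Since $A_k(\Gamma_{-1})=E_k$, we have $F(\Gamma_{-1})=\Gamma_0$. Their difference lies in the expanding subspace. It is almost surely nonzero for large $n$, because $X$ has a density. So their orbits cannot both stay in $\mathcal B$. One orbit is a shift of the other, so the orbit of $\Gamma_0$ leaves $\mathcal B$.

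The maps $F$ are uniformly Lipschitz on $\mathcal B$, and $F(\Gamma_*)\to\Gamma_*$. The last iterate before the first exit therefore lies in a fixed compact annulus around $\Gamma_*$. As $F_*$ has no fixed point there, Lemma A.1 shows that this step lowers $f_d$ by a constant $c_0>0$, independent of large $n$. Now $f_d$ is nonincreasing along the orbit, and $f_d(\Gamma_0)-f_d(\Gamma_*)\to0$. The functions $f_d$ are also equicontinuous at $\Gamma_*$ as $n$ varies. Hence all later iterates avoid a fixed neighborhood of $\Gamma_*$, and
$$
\liminf_{n\to\infty}\|\Gamma_\infty-\Gamma_*\|>0.\tag{10}
$$

**Step 5: Part 3.** Suppose that $\bar b\to0$ along a subsequence, and write $A_k=A_k(\Gamma_\infty)$. Then $b(e_j)\to0$ for every $j$. Collect the corresponding minimizers as the columns of a matrix $\Theta$. We obtain $\Theta^\top A_k\to E_k$ for every $k$.

Since $[E_1\ \cdots\ E_K]$ has rank $d$, the matrix $\Theta$ is eventually invertible. With $D=\Theta^{-\top}$, we have $A_k=D(E_k+o(1))$. The identity $E_k^\top A_k=I$ then gives $D^{(k)}=I+o(\|D\|)$. Every pair of features is co-observed, so $D=I+o(\|D\|)$, and hence $D\to I$. Thus $A_k\to E_k$, and
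$$
\Gamma_\infty=\sum_kA_kS_kA_k^\top\to\Gamma_*.
$$
This contradicts (10). ∎
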